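\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short proof for the $k$-NN kernel estimator of SIR]
{A short proof of asymptotic normality for the $k$-nearest neighbors kernel
estimator of sliced inverse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of asymptotic normality for the $k$-nearest neighbors
kernel estimator of sliced inverse regression of Bengono Mintogo, Nkou and
Nkiet. The assumptions of their theorem are contradictory, so the printed
statement holds vacuously. We therefore work under weaker assumptions, which
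can be satisfied and which allow their whole range of tuning parameters. The
limiting variance then has to be corrected. The proof conditions on the
responses and estimates the row and column sums of the smoothing matrix.

\bigskip

\noindent R{\tiny \'ESUM\'E}. Nous donnons une preuve courte de la normalit\'e
asymptotique de l'estimateur des $k$ plus proches voisins de Bengono Mintogo,
Nkou et Nkiet. Les hypoth\`eses de leur th\'eor\`eme \'etant contradictoires,
nous les rempla\c cons par des hypoth\`eses plus faibles et compatibles; la
variance limite doit alors \^etre corrig\'ee. La preuve repose sur un
conditionnement par les r\'eponses et sur l'\'etude des lignes et des colonnes
de la matrice de lissage.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Sliced inverse regression (SIR), due to Li \cite{li91}, reduces the
dimension of a predictor $X\in\R^d$ before a scalar response $Y$ is regressed
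on it. It rests on the model
\[
Y=F(\beta_1^\top X,\ldots,\beta_N^\top X,\varepsilon),
\]
with $N<d$, an unknown link $F$ and a noise $\varepsilon$ independent of $X$.
Under suitable conditions, the span of $\beta_1,\ldots,\beta_N$ is recovered
from the covariance matrix $\Lambda$ of $\E(X\vert Y)$. Limit theorems for
slicing estimators are found in \cite{hsing92,zhu95}, and for a kernel
estimator with fixed bandwidth in \cite{zhu96}. Bengono Mintogo, Nkou and Nkiet
\cite{bnn} used instead the $k$-nearest neighbors ($k$-NN) bandwidth of
\cite{collomb79,moore77}. Their main result, Theorem 3.1 of \cite{bnn}, states
that the resulting estimator $\widehat\Lambda_n$ is asymptotically normal.

Their proof, the only one we know of for this estimator, follows the scheme of
\cite{zhu96}. It splits $X$ into positive and negative parts, brackets the
random bandwidth between deterministic ones, and projects U-statistics. It takes
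nine lemmas, one of them stated without proof, and imports uniform convergence
rates from another paper. Closely related work concerns other estimators of the
same functional. Its influence function goes back, in the scalar case, to
\cite{doksum95}; see also Proposition 3.3 of \cite{klein24}. Efficient
estimators are constructed in \cite{daveiga11} for the matrix $\Lambda$ and in
\cite{dette26} for its scalar analogue. These two works use sample splitting
and a bias correction, so their results do not apply to $\widehat\Lambda_n$.

In this paper, we give a direct proof based on four short lemmas. The statement
itself needs attention first. It is assumed in \cite{bnn} that the density of
$Y$ is bounded away from zero on all of $\R$, and that the kernel is
nonincreasing in $|t|$ with zero second moment. There is no such density and no
such kernel, so the printed theorem is true for a trivial reason (Proposition
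\ref{vac}). To obtain a theorem with content, we impose the conditions on the
density only on its support, and we drop the monotonicity of the kernel. No
assumption is added. Asymptotic normality then holds (Theorem \ref{main}), but
\emph{the variance printed in \cite{bnn} is in general too small}, and we
correct it.

Several of our devices have precedents. Conditioning on the responses is used
for SIR in \cite{hsing92}. Column sums of a nearest neighbor smoother appear in
the study of matching estimators \cite{abadie06}, and union bounds over the
possible neighborhoods appear, for instance, in \cite{jiang}. Lemma \ref{col}
combines Schur's test with an approximation argument in the manner of
\cite{stone77}.

Section \ref{knn} recalls the estimator, and Section \ref{asymp} contains the
assumptions and results. The examples of Section \ref{ex} show that our
assumptions can be met and that two other natural repairs of the statement fail.
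All proofs are gathered in Section \ref{proofs}.

\section{Estimation by the $k$-NN method}\label{knn}

\subsection{The target matrix}
Let $X=(X_1,\ldots,X_d)^\top$ be centered and square integrable, and let $Y$
have a density $f$. We put $R(y)=\E(X\vert Y=y)$ where $f(y)>0$, and $R(y)=0$
elsewhere. With $R=(R_1,\ldots,R_d)^\top$, we write
\[
g_\ell=R_\ell f,\qquad
\Lambda=(\lambda_{\ell j})=\E\big(R(Y)R(Y)^\top\big).
\]

\subsection{The estimator}
Let $(X^{(i)},Y_i)$, $i\geqslant1$, be independent copies of $(X,Y)$, and let
$H_n(y)$ be the $k_n$th smallest of $|Y_1-y|,\ldots,|Y_n-y|$. For a kernel $K$
and a truncation level $b_n>0$, put
\[
\widehat f_n(y)=\frac1{nH_n(y)}\sum_{j=1}^nK\Big(\frac{Y_j-y}{H_n(y)}\Big),
\qquad
\widehat g_n(y)=\frac1{nH_n(y)}\sum_{j=1}^nX^{(j)}K\Big(\frac{Y_j-y}{H_n(y)}\Big).
\]
The estimator of \cite{bnn} is
\[
\widehat\Lambda_n=(\widehat\lambda_{\ell j})
=\frac1n\sum_{i=1}^n\widehat R_{b_n}(Y_i)\widehat R_{b_n}(Y_i)^\top,
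\quad\text{where}\quad
\widehat R_{b_n}(y)=\frac{\widehat g_n(y)}{\max\{\widehat f_n(y),b_n\}}.
\]

\begin{Rmq}
In \cite{bnn}, $H_n(y)$ is described as the distance to the $k_n$th neighbor,
and written as the least $h$ such that $]y-h,y+h[$ contains $k_n$ observations.
That minimum has to be read as an infimum, which gives the definition above.
\end{Rmq}

\section{Asymptotic properties}\label{asymp}

\subsection{Assumptions}
A function is of class $\mathscr C(c,3)$ on an interval if it has a third
derivative there which is Lipschitz with constant $c$.

\begin{Assumpt}\label{aX}
$\E\Vert X\Vert^4<\infty$.
\end{Assumpt}

\begin{Assumpt}\label{af}
The density $f$ vanishes outside an open interval $I$. On $I$, it is of class
$\mathscr C(c,3)$ and satisfies $f\geqslant c_0>0$.
\end{Assumpt}

\begin{Assumpt}\label{ag}
Each $g_\ell$ is of class $\mathscr C(c,3)$ on $\R$.
\end{Assumpt}

\begin{Assumpt}\label{aK}
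$K$ is a bounded Borel function such that $\int(1+t^4)|K(t)|\,dt<\infty$,
$\int K(t)\,dt=1$ and $\int t^mK(t)\,dt=0$ for $m=1,2,3$.
\end{Assumpt}

\begin{Assumpt}\label{ak}
$k_n\sim n^{c_1}$ and $b_n\sim n^{-c_2}$, where $c_2>0$ and $3/4+c_2<c_1<7/8$.
\end{Assumpt}

\begin{Rmq}\label{compare}
Let (B1)--(B10) denote Assumptions 3.1--3.10 of \cite{bnn}. They compare with
ours as follows.
\begin{itemize}
\item (B1) is Assumption \ref{aX}.
\item (B3) is $\inf_{\R}f\geqslant c_0>0$, and (B4) says that $f$ is bounded
and of class $\mathscr C(c,3)$ on $\R$. They give Assumption \ref{af} with
$I=\R$.
\item (B5) says that $g_{1,\ell}=\E(X_\ell^+\vert Y=\cdot)f$ and
$g_{2,\ell}=\E(X_\ell^-\vert Y=\cdot)f$ are bounded and of class
$\mathscr C(c,3)$ on $\R$. Taking their difference gives Assumption \ref{ag},
with constant $2c$.
\item (B8) is Assumption \ref{aK}, together with the symmetry of $K$ and
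\begin{equation}\label{mono}
K(at)\geqslant K(t)\qquad(t\in\R,\ 0\leqslant a\leqslant1).
\end{equation}
\item (B9) and (B10) are Assumption \ref{ak}, together with $c_2<1/10$ and
$c_1+c_2/4<7/8$.
\item (B2) bounds the observed predictors by $M_n\sim\sqrt{\log n}$. (B6) is a
Lipschitz and moment condition on the ratios $g_{m,\ell}/f$, and (B7) controls
them where $f(Y)$ is at most about $b_n$. We use none of these three.
\end{itemize}
Each of our assumptions is thus contained in those of \cite{bnn}. They remain
restrictive: the lower bound on $f$ makes $I$ bounded, and Assumption \ref{ag}
then makes $R$ vanish at its endpoints. Proposition \ref{fail} shows that such
a boundary condition cannot simply be omitted.
\end{Rmq}

\subsection{Results}
For a $d\times d$ matrix $A$, put $A_s=(A+A^\top)/2$. Theorem 3.1 of \cite{bnn}
states that, under (B1)--(B10), $\sqrt n(\widehat\Lambda_n-\Lambda)$ converges
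in distribution to a centered Gaussian matrix $\mathcal H$ such that
$\mathrm{Tr}(A^\top\mathcal H)$ has variance
\[
\sigma_A^2=\mathrm{Var}\big(R(Y)^\top A_sX\big).
\]
The literal statement is settled by the following observation.

\begin{Prop}\label{vac}
No density satisfies {\rm(B3)} and no kernel satisfies {\rm(B8)}. Hence Theorem
3.1 of \cite{bnn}, as printed, holds vacuously.
\end{Prop}

\noindent Our main result makes no use of this. Put
$\Psi(x,y)=xR(y)^\top+R(y)x^\top-R(y)R(y)^\top$.

\begin{Theo}\label{main}
Under Assumptions \ref{aX} to \ref{ak},
\begin{equation}\label{lin}
\sqrt n\big(\widehat\Lambda_n-\Lambda\big)
=\frac1{\sqrt n}\sum_{i=1}^n\big(\Psi(X^{(i)},Y_i)-\Lambda\big)+o_p(1).
\end{equation}
Consequently, $\sqrt n(\widehat\Lambda_n-\Lambda)$ converges in distribution to
a centered Gaussian matrix $\mathcal H$ such that, for every $A$,
\begin{equation}\label{var}
\mathrm{Var}\big(\mathrm{Tr}(A^\top\mathcal H)\big)
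=\sigma_A^2+3\,\E\Big[\big(R(Y)^\top A_s(X-R(Y))\big)^2\Big].
\end{equation}
\end{Theo}

\begin{Rmq}
For $d=1$, $\Psi-\Lambda$ is the efficient influence function of
\cite{doksum95,klein24}. The last term of \eqref{var} is lost in \cite{bnn} at
two places. Lemma 5.3 there, whose proof is omitted, retains only half of the
projection of a U-statistic. The proof of Lemma 5.6(ii) there treats the
summands containing $\widehat f_n(Y_i)$ as uncorrelated.
\end{Rmq}

\section{Examples}\label{ex}

\noindent Let $Y$ and $\xi$ be independent and uniform on $I=\,]-1,1[$, and let
$X_1=\cdots=X_d$ be given by one of the following models.

\medskip
\noindent\textbf{Model 1:} $X_1=(1-Y^2)^4(Y+\xi)$;

\medskip
\noindent\textbf{Model 2:} $X_1=Y+\xi$.

\medskip
\noindent We take $k_n$ and $b_n$ as in (B9) and (B10), for instance with
$c_1=0.85$ and $c_2=0.05$, and we consider the kernels
\[
K_0(t)=\tfrac12\mathbf 1_{[-1,1]}(t),\qquad
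K_1(t)=\tfrac38(3-5t^2)\mathbf 1_{[-1,1]}(t).
\]

In Model 1, $X$ is bounded, $f(Y)=1/2$, and $g_{1,\ell}$, $g_{2,\ell}$ are the
functions $\frac18(1-y^2)^4(1\pm y)^2\mathbf 1_I(y)$. With the kernel $K_1$,
all of (B1)--(B10) therefore hold, once the conditions on $f$ are read on $I$
and \eqref{mono} is dropped. Theorem \ref{main} applies. When $A$ is the
identity, the last term of \eqref{var} equals $d^2\,\E[Y^2(1-Y^2)^{16}]>0$, so
the limiting variance is not $\sigma_A^2$.

Two other repairs of the statement suggest themselves. One could keep
\eqref{mono} and drop the condition $\int t^2K(t)\,dt=0$; this admits Model 1
with $K_0$. One could also read (B5) and (B6) on $I$ only; this admits Model 2
with $K_1$. In both cases the conclusion fails, whatever the variance.

\begin{Prop}\label{fail}
In Model 1 with $K_0$, and in Model 2 with $K_1$,
$\sqrt n(\widehat\lambda_{11}-\lambda_{11})\to-\infty$ in probability.
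\end{Prop}

\section{Proofs}\label{proofs}

\noindent The proof of Theorem \ref{main} occupies Sections \ref{prel} and
\ref{pmain}. It uses two classical inequalities, valid for all $x>0$. The
Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart90} says that the empirical
and true distribution functions of $n$ i.i.d.\ variables differ by more than $x$
somewhere with probability at most $2e^{-2nx^2}$. Bernstein's inequality
\cite[Chapter 2]{blm} gives, for i.i.d.\ variables with $|\zeta_j|\leqslant M$,
\[
\mathbb P\Big(\Big|\sum_{j=1}^m(\zeta_j-\E\zeta_j)\Big|
>\sqrt{2mx\,\E\zeta_1^2}+2Mx\Big)\leqslant2e^{-x}.
\]

\subsection{Preliminary lemmas}\label{prel}
Assumptions \ref{aX} to \ref{ak} are in force. We write $k=k_n$, $b=b_n$ and
$\delta=k/n$. Assumption \ref{ak} gives
\begin{equation}\label{rates}
\sqrt n\,\delta^4\to0,\qquad \frac{\log n}{n\delta^4}\to0,\qquad
\frac{n^{3/4}}{kb}\to0,\qquad n^{1/8}b\to\infty.
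\end{equation}
Fix $u\in\R^d$, and put $r=u^\top R$ and $g=rf$. The letter $C$ denotes
nonrandom constants depending only on $u$, $K$ and the law of $(X,Y)$. Since $I$
is bounded, $f$ and its first three derivatives are bounded on $I$. Since $g$
and its first three derivatives vanish outside $I$, Taylor's formula gives
\begin{equation}\label{edge}
|r(y)|\leqslant|g(y)|/c_0\leqslant C|y-z|^4\qquad(y\in I,\ z\notin I).
\end{equation}
As $r=g/f$ has a bounded derivative on $I$, it follows that $r$ is bounded and
Lipschitz on $\R$. We abbreviate
\[
H_i=H_n(Y_i),\quad t_{ij}=\frac{Y_j-Y_i}{H_i},\quad r_i=r(Y_i),\quad
f_i=f(Y_i),\quad \widehat f_i=\widehat f_n(Y_i),\quad
a_i=\max\{\widehat f_i,b\}.
\]
Statements involving only the responses are meant almost surely, for all large
$n$. The symbols $O$ and $o$ are uniform in the indices $i,j\leqslant n$.

\begin{Lem}\label{conc}
{\rm(i)} Every interval of length $\delta$ contains at most $Ck$ of the $Y_j$,
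and $\delta/C\leqslant H_i\leqslant C\delta$. If the interval
$J_i=[Y_i-H_i,Y_i+H_i]$ lies in $I$, then $H_i=(1+o(1))\,\delta/(2f_i)$.

\noindent{\rm(ii)} Let $\Phi_n(y,h,t)$ be nonrandom Borel functions with
$|\Phi_n|\leqslant M_n$, and put $\varphi_i=\Phi_n(Y_i,H_i,\cdot)$. Then, for
all $i\leqslant n$,
\[
\Big|\frac1{nH_i}\sum_{j=1}^n\varphi_i(t_{ij})-\int\varphi_i(t)f(Y_i+H_it)\,dt\Big|
\leqslant C\Big(\frac{\log n}k\int\varphi_i^2\Big)^{1/2}+CM_n\frac{\log n}k.
\]
\end{Lem}

\begin{proof}
(i) By the Dvoretzky--Kiefer--Wolfowitz inequality with $x=\sqrt{\log n/n}$ and
the Borel--Cantelli lemma, the number of $Y_j$ in an interval $J$ is
$n\int_Jf+o(k)$, uniformly in $J$. This proves the first claim. Since $J_i$
contains exactly $k$ observations, it also gives
\begin{equation}\label{mass}
\int_{J_i}f=(1+o(1))\,\delta.
\end{equation}
This integral lies between $c_0\min\{H_i,|I|/2\}$ and $CH_i$, and it equals
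$2H_if_i+O(H_i^2)$ if $J_i\subset I$. The other claims follow.

(ii) The point is that $H_i=|Y_l-Y_i|$ for some $l\neq i$. Fix any pair
$i\neq l$, condition on $(Y_i,Y_l)$, and put $h=|Y_l-Y_i|$ and
$\varphi=\Phi_n(Y_i,h,\cdot)$. The variables $\varphi((Y_j-Y_i)/h)$,
$j\notin\{i,l\}$, are then i.i.d., with mean $h\int\varphi(t)f(Y_i+ht)\,dt$ and
second moment at most $Ch\int\varphi^2$. Apply Bernstein's inequality with
$x=4\log n$, and bound each of the two remaining centered terms by $2M_n$. With
probability at least $1-2n^{-4}$,
\[
\Big|\sum_{j=1}^n\varphi\Big(\frac{Y_j-Y_i}h\Big)-nh\int\varphi(t)f(Y_i+ht)\,dt\Big|
\leqslant C\Big(nh\log n\int\varphi^2\Big)^{1/2}+CM_n\log n.
\]
By a union bound and the Borel--Cantelli lemma, this eventually holds for all
pairs $(i,l)$, hence for $h=H_i$. It remains to divide by $nH_i\geqslant k/C$.
\end{proof}

\noindent The next lemma bounds the bias. The factor $r(y)$ absorbs the jumps of
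$f$ at the endpoints of $I$.

\begin{Lem}\label{bias}
For all $y\in I$ and $h>0$,
\[
\Big|\int K(t)g(y+ht)\,dt-g(y)\Big|
+|r(y)|\,\Big|\int K(t)f(y+ht)\,dt-f(y)\Big|\leqslant Ch^4.
\]
\end{Lem}

\begin{proof}
Let $P$ and $Q$ be the cubic Taylor polynomials of $g(y+\cdot)$ and
$f(y+\cdot)$ at $0$. For all $x\in\R$,
\[
|g(y+x)-P(x)|\leqslant Cx^4,\qquad |r(y)|\,|f(y+x)-Q(x)|\leqslant Cx^4.
\]
The first bound is Taylor's formula, and so is the second when $y+x\in I$. When
$y+x\notin I$, we have $f(y+x)=0$, $|Q(x)|\leqslant C(1+|x|^3)$ and, by
\eqref{edge}, $|r(y)|\leqslant C\min\{1,x^4\}$. Now take $x=ht$ and integrate
against $K$. By Assumption \ref{aK}, $P(ht)$ and $Q(ht)$ integrate to $g(y)$ and
$f(y)$.
\end{proof}

\noindent The smoothing matrix has entries $w_{ij}=K(t_{ij})/(nH_ia_i)$. We
show that $(r_1,\ldots,r_n)$ is almost fixed by this matrix and by its
transpose. Put
\[
s_i=a_i\Big(\sum_{j=1}^nw_{ij}r_j-r_i\Big),\qquad
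v_j=\sum_{i=1}^nr_iw_{ij},\qquad q_i=\frac{r_i}{a_i}.
\]

\begin{Lem}\label{row}
We have $s_i=o(n^{-1/2})$ and $q_i=r_i/f_i+o(1)$. In particular,
$|q_i|\leqslant C$.
\end{Lem}

\begin{proof}
Put $\bar f_i=\int K(t)f(Y_i+H_it)\,dt$. Apply Lemma \ref{conc}(ii) to $K(t)$
and to $K(t)(r(y+ht)-r(y))$. For the latter, $\int\varphi_i^2\leqslant C\delta^2$
because $r$ is Lipschitz, and $\delta\sqrt{\log n/k}+\log n/k=o(n^{-1/2})$. Thus
\begin{gather}
\widehat f_i=\bar f_i+O\big(\sqrt{\log n/k}\big),\label{den}\\
\frac1{nH_i}\sum_{j=1}^nK(t_{ij})(r_j-r_i)
=\int K(t)g(Y_i+H_it)\,dt-r_i\bar f_i+o(n^{-1/2}).\label{num}
\end{gather}
Since $g(Y_i)=r_if_i$ and $\delta^4=o(n^{-1/2})$, Lemma \ref{bias} shows that
\eqref{num} is $o(n^{-1/2})$.

For large $n$, we have $b+|\widehat f_i-\bar f_i|\leqslant c_0\leqslant f_i$.
Hence $a_i-\widehat f_i=(b-\widehat f_i)^+\leqslant|f_i-\bar f_i|$, and Lemma
\ref{bias} gives $r_i(a_i-\widehat f_i)=O(\delta^4)$. Subtracting this quantity
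from \eqref{num} yields $s_i$, so $s_i=o(n^{-1/2})$. Finally, by the same bounds
and \eqref{rates},
\[
r_i(a_i-f_i)=r_i(a_i-\widehat f_i)+r_i(\widehat f_i-\bar f_i)+r_i(\bar f_i-f_i)
=O\big(\delta^4+\sqrt{\log n/k}\big)=o(b).
\]
Dividing by $a_if_i\geqslant bc_0$ gives the claim on $q_i$.
\end{proof}

\begin{Lem}\label{col}
We have $n^{-1}\sum_{j=1}^n(v_j-r_j)^4\to0$.
\end{Lem}

\begin{proof}
For a bounded Borel function $L$ and a vector $(x_j)\in\R^n$, put
\[
v_j(L)=\sum_{i=1}^n\frac{q_iL(t_{ij})}{nH_i},\qquad
\Vert L\Vert_*^4=\int L^4(t)(1+t^4)\,dt,\qquad
\Vert x_j\Vert_n^4=\frac1n\sum_{j=1}^nx_j^4.
\]
Then $v_j=v_j(K)$ and $\Vert K\Vert_*<\infty$. We prove that
\begin{align}
&\limsup\Vert v_j(L)\Vert_n\leqslant C\Vert L\Vert_*
&&\text{if }\Vert L\Vert_*<\infty,\label{stab}\\
&\Vert v_j(L)-r_j\textstyle\int L\Vert_n\to0
&&\text{if $L$ is Lipschitz with compact support.}\label{smooth}
\end{align}
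This suffices. Indeed, H\"older's inequality gives
$|1-\int L|\leqslant C\Vert K-L\Vert_*$. So \eqref{smooth} for $L$ and
\eqref{stab} for $K-L$ yield
$\limsup\Vert v_j-r_j\Vert_n\leqslant C\Vert K-L\Vert_*$. By density of the
compactly supported Lipschitz functions, the right side tends to $0$ along a
suitable sequence of such $L$.

\smallskip
\noindent Proof of \eqref{stab}: Let $\omega(t)=\min\{1+t^4,\delta^{-3}\}$. For
fixed $j$, group the indices $i$ according to $m=\lfloor|Y_i-Y_j|/\delta\rfloor$.
By Lemma \ref{conc}(i),
\[
\sum_{i=1}^n\frac{\omega(t_{ij})^{-1/3}}{nH_i}
\leqslant\frac Ck\Big(n\delta+k\sum_{m\geqslant0}(1+m^4)^{-1/3}\Big)\leqslant C.
\]
Writing $|L|=(L^4\omega)^{1/4}(\omega^{-1/3})^{3/4}$ and using H\"older's
inequality, we get
$v_j(L)^4\leqslant C\sum_i(L^4\omega)(t_{ij})/(nH_i)$. Therefore
\[
\Vert v_j(L)\Vert_n^4
\leqslant C\max_{i\leqslant n}\frac1{nH_i}\sum_{j=1}^n(L^4\omega)(t_{ij})
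\leqslant C\Vert L\Vert_*^4+o(1).
\]
The last step is Lemma \ref{conc}(ii) for $L^4\omega$, with
$M_n=\delta^{-3}\sup L^4$. Its error terms vanish because
$\int(L^4\omega)^2\leqslant M_n\Vert L\Vert_*^4$ and, by \eqref{rates},
$M_n\log n/k\to0$.

\smallskip
\noindent Proof of \eqref{smooth}: By Lemma \ref{conc}(i), there is a constant
$T$, depending on $L$, such that $H_i\leqslant T\delta$ for all $i$, and
$L(t_{ij})=L(-t_{ji})=0$ unless $|Y_i-Y_j|\leqslant T\delta$. For each $j$, this
leaves $O(k)$ indices $i$, each with weight $1/(nH_i)=O(1/k)$. Hence
$v_j(L)=O(1)$, and we may ignore the $O(k)=o(n)$ indices $j$ for which $Y_j$ is
within $2T\delta$ of an endpoint of $I$. For any other $j$ and for
$|Y_i-Y_j|\leqslant T\delta$, both $J_i$ and $J_j$ lie in $I$. Lemmas
\ref{conc}(i) and \ref{row} then give
\[
H_i/H_j=1+o(1),\qquad t_{ij}=-t_{ji}+o(1),\qquad q_i=r_j/f_j+o(1).
\]
The column sum thus becomes a row sum, which Lemma \ref{conc}(ii) evaluates:
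\[
v_j(L)=\frac{r_j}{f_j}\cdot\frac1{nH_j}\sum_{i=1}^nL(-t_{ji})+o(1)
=r_j\int L+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pmain}
The matrix $\Delta_n=\sqrt n\,\widehat\Lambda_n-n^{-1/2}\sum_i\Psi(X^{(i)},Y_i)$
is symmetric. By polarization, \eqref{lin} follows if $u^\top\Delta_nu=o_p(1)$
for each $u$. Put
\[
e_i=u^\top X^{(i)}-r_i,\qquad V_i=\E(e_i^2\vert Y_i),\qquad
\eta_i=\sum_{j=1}^nw_{ij}e_j.
\]
Then $u^\top\widehat R_{b_n}(Y_i)=r_i+s_i/a_i+\eta_i$ and
$u^\top\Psi(X^{(i)},Y_i)u=r_i^2+2r_ie_i$. Expanding the square gives
\begin{equation}\label{dec}
u^\top\Delta_nu=\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{s_i}{a_i}+\eta_i\Big)^2
+\frac2{\sqrt n}\sum_{i=1}^nq_is_i+\frac2{\sqrt n}\sum_{j=1}^n(v_j-r_j)e_j.
\end{equation}
The second term tends to $0$ by Lemma \ref{row}. For the other two, condition on
all the responses. The $e_j$ are then independent and centered, with variances
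$V_j$. By Assumption \ref{aX} and the law of large numbers, $\sum_jV_j$ and
$\sum_jV_j^2$ are $O(n)$. Since $a_i\geqslant b$ and $|w_{ij}|\leqslant C/(kb)$,
the first term, which is nonnegative, has conditional mean
\[
\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{s_i^2}{a_i^2}+\sum_{j=1}^nw_{ij}^2V_j\Big)
=O\Big(\frac1{\sqrt n\,b^2}+\frac{n^{3/2}}{k^2b^2}\Big)=o(1),
\]
by Lemma \ref{row} and \eqref{rates}. The third term has conditional second
moment
\[
\frac4n\sum_{j=1}^n(v_j-r_j)^2V_j
\leqslant4\Big(\frac1n\sum_{j=1}^n(v_j-r_j)^4\Big)^{1/2}
\Big(\frac1n\sum_{j=1}^nV_j^2\Big)^{1/2}=o(1),
\]
by Lemma \ref{col}. The conditional Markov inequality and dominated convergence
show that \eqref{dec} is $o_p(1)$. This proves \eqref{lin}.

The matrix $\Psi(X,Y)$ is square integrable with mean $\Lambda$, so the central
limit theorem gives the Gaussian limit. Put $U=R(Y)^\top A_sR(Y)$ and
$W=R(Y)^\top A_s(X-R(Y))$. These variables are uncorrelated, since
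$\E(W\vert Y)=0$. As $\mathrm{Tr}(A^\top\Psi(X,Y))=U+2W$ and
$\sigma_A^2=\mathrm{Var}(U+W)$, we obtain \eqref{var}. \hfill$\Box$

\subsection{Proof of Proposition \ref{vac}}
(B3) would give $1=\int_\R f=\infty$. Under (B8), $K$ is even and, by
\eqref{mono}, nonincreasing on $[0,\infty[$. Being integrable, it is
nonnegative. Then $\int t^2K(t)\,dt=0$ forces $K=0$ almost everywhere, which
contradicts $\int K=1$. \hfill$\Box$

\subsection{Proof of Proposition \ref{fail}}
We keep the above notation, with $u=(1,0,\ldots,0)^\top$. On $I$, $r(y)$ is
$y(1-y^2)^4$ in Model 1 and $y$ in Model 2. Here we extend it by constants to a
bounded Lipschitz function on $\R$. Lemma \ref{conc}, \eqref{den} and
\eqref{num} remain valid, since they use no other property of $r$ and no
vanishing moment of $K$. As $n^{-1/2}=o(\delta^2)$, it is enough to show that
$\delta^{-2}(\widehat\lambda_{11}-\lambda_{11})$ has a negative limit in
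probability.

Put $x_i=1-|Y_i|$, $\alpha_i=\min\{1,x_i/H_i\}$ and
$\kappa(\alpha)=\int_{-1}^\alpha K$. For both kernels, $\kappa\geqslant1/2$ on
$[0,1]$. By \eqref{mass},
\begin{equation}\label{Hunif}
H_i=\max\{\delta,2\delta-x_i\}+o(\delta).
\end{equation}
Since $\bar f_i=\kappa(\alpha_i)/2\geqslant1/4$, we eventually have
$a_i=\widehat f_i\geqslant1/5$. So the matrix $(w_{ij})$ has entries $O(1/k)$,
with $O(k)$ nonzero entries in each row and column. Put $m_i=\sum_jw_{ij}r_j$.
Taking conditional moments, we find $n^{-1}\sum_im_i\eta_i=O_p(n^{-1/2})$ and
$n^{-1}\sum_i\eta_i^2=O_p(1/k)$. By \eqref{den} and \eqref{num},
$m_i=r_i+B_i+o(n^{-1/2})$, where
\[
B_i=\frac1{\bar f_i}\int K(t)\big(r(Y_i+H_it)-r_i\big)f(Y_i+H_it)\,dt=O(\delta).
\]
Moreover $B_i=O(\delta^2)$ when $\alpha_i=1$, which holds for all but $O(k)$
indices. Since $n^{-1}\sum_ir_i^2=\lambda_{11}+O_p(n^{-1/2})$, we obtain
\begin{equation}\label{drift}
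\delta^{-2}(\widehat\lambda_{11}-\lambda_{11})
=\frac2{n\delta^2}\sum_{i=1}^nr_iB_i+o_p(1).
\end{equation}

In Model 1 with $K_0$, we have $B_i=\delta^2r''(Y_i)/6+o(\delta^2)$ if
$\alpha_i=1$, and $r_i=O(\delta^4)$ otherwise. So \eqref{drift} tends to
$\frac13\E[r(Y)r''(Y)]=-\frac13\E[r'(Y)^2]<0$.

In Model 2 with $K_1$, we have $r_iB_i=|Y_i|H_i\,\mu(\alpha_i)/\kappa(\alpha_i)$,
where
\[
\mu(\alpha)=\int_{-1}^\alpha tK_1(t)\,dt=\tfrac3{32}(1-\alpha^2)(5\alpha^2-1),
\qquad\kappa(\alpha)=\tfrac18(4+9\alpha-5\alpha^3).
\]
Let $G(s)=(2-s)(\mu/\kappa)(s/(2-s))$ on $[0,1]$, and $G(s)=0$ for $s>1$. By
\eqref{Hunif}, $r_iB_i-\delta G(x_i/\delta)$ is $o(\delta)$, and it vanishes for
all but $O(k)$ indices. The $x_i$ are i.i.d.\ and uniform on $]0,1[$. So
Chebyshev's inequality shows that \eqref{drift} tends to
\[
2\int_0^1G(s)\,ds
=8\int_0^1\frac{\mu(\alpha)}{(1+\alpha)^3\kappa(\alpha)}\,d\alpha.
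\]
Now $\int_0^1\mu=0$, and $\mu$ changes sign once on $]0,1[$, from negative to
positive. The denominator is positive and strictly increasing, its derivative
being $\frac18(1+\alpha)^2(21+36\alpha-15\alpha^2-30\alpha^3)$. The integral is
therefore negative. \hfill$\Box$

\end{document}
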